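# A Short Proof for Federated Distribution Shift Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The total variation distance between two distributions held by many clients can be estimated from a linear sketch for the $L_1$ norm. Cormode and Ting (PVLDB 2025) state that a sketch of size $\tilde O(\epsilon^{-3})$ with $O(1)$ update time gives a $(1\pm\epsilon)$ estimate with constant probability. We give a short proof of this guarantee by using a simpler sketch. Each item is hashed to one bucket, and each bucket holds a plain sum and a Cauchy-weighted sum. No item is ever recovered, and the analysis consists of one identity and one lemma. As in the original analysis, we assume unit-cost real arithmetic and independent hashed weights. Then $O(\epsilon^{-3})$ counters suffice. A supplementary argument shows that $O(\epsilon^{-3}\log^2(1/\epsilon))$ counters suffice when the weights are only pairwise independent.

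## 1 INTRODUCTION

In federated computation, a server learns about data that stays with its owners. One thing it needs to know is whether that data has changed. For example, the provider of a keyboard application may ask how far this month's word frequencies have moved from last month's. The vocabulary is large and the counts are spread over many phones. Each phone should therefore send a small summary that is cheap to maintain and can be added to the others.

Cormode and Ting [6] call this the *data distribution shift* problem and solve it by sketching the $L_1$ norm. Their main result is stated once for each of two estimators [6, Theorems 4.6 and 4.10]. It asserts size $\tilde O(\epsilon^{-3})$, update time $O(1)$, and accuracy $1\pm\epsilon$. The proof has four stages:

1. analyze many repetitions of a sampling experiment;
2. simulate the repetitions with one weight per item;
3. bound the tail of the reweighted vector;
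4. recover the large entries with a frequency sketch, and track the effect of its errors.

We obtain the same guarantee from a sketch that needs none of these stages.

### 1.1 Technical overview and contributions

The total variation distance between $P$ and $Q$ is $\|x\|_1$ for the signed vector $x=\frac12(P-Q)$. We split the absolute value into two parts,

$$|z|=\frac{z^2}{1+|z|}+\frac{|z|}{1+|z|}.$$

The first part is quadratic near zero, so hash collisions disturb it little, and it can be read from plain bucket sums. The second part is exactly the mean of a bounded function of a Cauchy variable of scale $|z|$, so it can be read from Cauchy-weighted bucket sums.

**Our contributions.** All results are in the unit-cost model of Section 3.1 and hold for each fixed input with probability at least $4/5$.

- With independent weights, we prove relative error $\epsilon$ from $O(\epsilon^{-3})$ counters, two of which change per update (Theorem 4.3). No prior bound on $\|x\|_1$ is needed. The whole proof is in Sections 4.2 and 4.3.
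- It is remarked in [6] that pairwise independence suffices. We prove this for our sketch, with $O(\epsilon^{-3}\log^2(1/\epsilon))$ counters (Theorem 4.4).
- Our sketch and estimator differ from those of [6]. For completeness, Section 4.6 also analyzes the original estimators directly, using a CountSketch with $O(\log d)$ rows that is queried on all $d$ items.

## 2 RELATED WORK

**Sampling-based sketches.** The estimators of [6] adapt the precision sampling of Andoni, Krauthgamer and Onak [2] and a sketch of Braverman, Krauthgamer and Yang [3]. These methods rescale the input at random and recover its large entries, typically with CountSketch [4]. For $L_1$, the sketch of [2] has $O(\epsilon^{-3}\log^2 d)$ counters and update time $O(\log d)$. Andoni [1] simplified this approach for constant-factor estimation of $L_p$ with $p>2$.

**Cauchy sketches.** Indyk [8] introduced Cauchy projections for $L_1$. His sketch has a short analysis, but each update changes $\Omega(\epsilon^{-2})$ counters. The closest construction to ours is that of Nelson and Woodruff [12], who hash items into buckets of Cauchy sketches. They identify the heavy items, estimate them in a separate structure, and discard the buckets containing them. Kane, Nelson, Porat and Woodruff [9] refine this plan to obtain optimal space and update time $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$. Both have a better dependence on $\epsilon$ in space than [6] or this paper. Both need heavy hitter recovery, and neither has constant update time.

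**Ideas we borrow.** Our plain sums form one row of a Count-Min sketch [5]. Our weighted sums are bucketed Cauchy sketches as in [12], also known as the sparse Cauchy transform [11]. The function $g$ below appears in the likelihood equation for a Cauchy scale parameter, used for sketching by Li, Hastie and Church [10]. Counting large values deterministically and small ones at random is familiar from priority sampling [7]. Bracketing an estimate between two fixed thresholds is as in [3, 6]. Our contribution is to let the plain sum of each bucket cancel the bias of its Cauchy statistic, which removes the need to find heavy items.

## 3 PRELIMINARIES

### 3.1 Norms and Sketching

The input is a vector $x\in\mathbb R^d$, fixed independently of the sketch's randomness. An update $(i,\Delta)$ adds a real number $\Delta$, of either sign, to $x_i$. A *linear sketch* is $Sx$ for a random matrix $S$, and its size is its number of counters. We write $X=(1\pm\epsilon)Y$ for $|X-Y|\le\epsilon Y$, and assume $0<\epsilon\le\frac12$.

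As in [6], a counter holds a real number, and arithmetic, elementary functions and hash evaluations take unit time. A random function $h:[d]\to[B]$ is *universal* if $\Pr[h(i)=h(j)]\le1/B$ for all $i\ne j$. Standard such functions take $O(1)$ words to store.

A *standard Cauchy* variable $W$ has density $1/(\pi(1+t^2))$. It can be generated as $\tan(\pi u)$ with $u$ uniform on $[0,1)$. Its characteristic function is $e^{-|\theta|}$, which gives *1-stability*: for independent standard Cauchy $w_i$, the sum $\sum_i w_ix_i$ has the distribution of $\|x\|_1W$.

### 3.2 Federated computation model

Each client holds a vector of item counts, and all clients share the sketch's randomness. A *federated distribution* is the sum of the clients' vectors divided by the total count. Given two such distributions, the task is to estimate $D_{\rm TV}(P,Q)=\frac12\|P-Q\|_1$ from the clients' sketches.

## 4 TWO-COUNTER SKETCHES

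Section 4.1 defines the sketch and estimator, and Sections 4.2 and 4.3 prove the main theorem. The remaining subsections are supplements on which that proof does not depend.

### 4.1 High-level overview

Choose a universal $h:[d]\to[B]$ and, independently of $h$, standard Cauchy weights $w_1,\dots,w_d$. Following [6, Section 4.2], we obtain $w_i$ by hashing $i$, and treat the weights as independent until Section 4.4. Bucket $b$ stores

$$a_b=\sum_{i:\,h(i)=b}x_i,\qquad c_b=\sum_{i:\,h(i)=b}w_ix_i .$$

For a scale $\lambda\ge0$, chosen at query time, define

$$f(z)=\frac{z^2}{1+|z|},\qquad g(z)=\frac{z^2}{1+z^2},\qquad F(\lambda)=\sum_{b=1}^B\big(f(\lambda a_b)+g(\lambda c_b)\big).$$

Both $f$ and $g$ increase with $|z|$, so $F$ is nondecreasing. We will show that $F(\lambda)$ is close to $\lambda\|x\|_1$ when the latter is near a parameter $k$. The estimator therefore solves $F(\lambda)=k$.

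> **Algorithm 1** (update by $(i,\Delta)$). Add $\Delta$ to $a_{h(i)}$, and add $w_i\Delta$ to $c_{h(i)}$.
>
> **Algorithm 2** (estimate). Return $k/\lambda^*$, where $\lambda^*=\sup\{\lambda\ge0:F(\lambda)\le k\}$ and $k/\infty=0$.

The crossing point can be located by bisection, with $O(B)$ time per evaluation of $F$.

### 4.2 An identity for the absolute value

**Fact 4.1.** *If $W$ is standard Cauchy, then $f(z)+\mathsf E[g(zW)]=|z|$ for every real $z$.*

*Proof.* By symmetry and continuity, we may take $z>0$ and $z\ne1$. Partial fractions give

$$\mathsf E[g(zW)]=\frac{z^2}{1-z^2}\int_{-\infty}^{\infty}\Big(\frac1{1+z^2t^2}-\frac1{1+t^2}\Big)\frac{dt}{\pi}=\frac{z^2}{1-z^2}\Big(\frac1z-1\Big)=\frac z{1+z}.$$

Adding $f(z)$ gives $z$. ∎

In the keyboard example, a word whose scaled change is $9$ contributes $8.1$ through $f$ and, on average, $0.9$ through $g$. A word whose scaled change is $0.01$ contributes almost entirely through $g$. We never need to decide which words are of which kind.

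### 4.3 Accuracy of the estimator

**Lemma 4.2.** *Fix $\lambda>0$ and let $\mu=\lambda\|x\|_1$. With independent weights,*

$$\mathsf E\,|F(\lambda)-\mu|\le\sqrt\mu+\mu^2/B .$$

*Proof.* Replacing $x$ by $\lambda x$, we may take $\lambda=1$. Let $L_b=\sum_{i:h(i)=b}|x_i|$, so that $\sum_bL_b=\mu$. Then

$$F(1)-\mu=\underbrace{\sum_b\big(g(c_b)-(L_b-f(L_b))\big)}_{X}\;-\;\underbrace{\sum_b\big(f(L_b)-f(a_b)\big)}_{Y}.$$

To bound $X$, condition on $h$. The $c_b$ are then independent, and $c_b$ is distributed as $L_bW$. By Fact 4.1, $g(c_b)$ has mean $L_b-f(L_b)\le L_b$. It takes values in $[0,1]$, so its variance is at most its mean. Hence $\mathsf E[X^2]\le\mu$, and so $\mathsf E|X|\le\sqrt\mu$.

To bound $Y$, note that $|a_b|\le L_b$, which gives $0\le f(L_b)-f(a_b)\le(L_b^2-a_b^2)/(1+L_b)$. Therefore

$$0\le Y\le\sum_b(L_b^2-a_b^2)=\sum_{i,j:\,h(i)=h(j)}\big(|x_ix_j|-x_ix_j\big).$$

The terms are nonnegative and vanish when $i=j$. Universality gives $\mathsf E[Y]\le\big(\mu^2-(\sum_ix_i)^2\big)/B\le\mu^2/B$. ∎

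**Theorem 4.3 (Main theorem).** *Let $k=400/\epsilon^2$ and $B=\lceil27k/\epsilon\rceil$, and let the weights be independent. The sketch is linear, has size $O(\epsilon^{-3})$, and processes each update in $O(1)$ time in the unit-cost model. For every $x\in\mathbb R^d$, Algorithm 2 returns $(1\pm\epsilon)\|x\|_1$ with probability at least $4/5$.*

*Proof.* Only the accuracy needs an argument. If $x=0$, the output is $0$. Otherwise, Lemma 4.2 and Markov's inequality give

$$\Pr\big[|F(\lambda)-\mu|\ge\epsilon\mu\big]\le\frac1{\epsilon\sqrt\mu}+\frac{\mu}{\epsilon B}.\tag{1}$$

Apply this at the two scales $\lambda_\pm$ for which $\mu=k/(1\pm\epsilon)$. The two failure probabilities sum to at most

$$\frac{\sqrt{1+\epsilon}+\sqrt{1-\epsilon}}{\epsilon\sqrt k}+\frac{2k}{(1-\epsilon^2)\epsilon B}\le\frac1{10}+\frac8{81}<\frac15 .$$

When neither failure occurs, $F(\lambda_+)<k<F(\lambda_-)$. Monotonicity gives $\lambda_+\le\lambda^*\le\lambda_-$, that is, $k/\lambda^*=(1\pm\epsilon)\|x\|_1$. ∎

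As usual, the median of $O(\log(1/\delta))$ independent copies fails with probability at most $\delta$.

### 4.4 Pairwise independent weights

Let $\alpha,\beta$ be independent and uniform on $[0,1)$. The values $\alpha+i\beta \bmod 1$ are uniform and pairwise independent. So $w_i=\tan(\pi(\alpha+i\beta))$ defines pairwise independent standard Cauchy weights from two stored numbers. Stability may fail for such weights, but we can apply Fact 4.1 to items in place of buckets.

**Theorem 4.4.** *With pairwise independent weights, Theorem 4.3 holds with $k=1600/\epsilon^2$ and size $O(\epsilon^{-3}\log^2(1/\epsilon))$.*

*Proof.* For a vector $z$, let $Hz$ be its vector of bucket sums, and write $\phi[z]=\sum_i\phi(z_i)$. We have $f''(t)=2/(1+|t|)^3$ and $g''(t)=(2-6t^2)/(1+t^2)^3$. Thus each $\phi\in\{f,g\}$ has $\phi(0)=0$ and $|\phi''|\le2$, which gives $|\phi(r+t)-\phi(r)-\phi(t)|\le2|rt|$. Adding items to their buckets one at a time yields

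$$\big|\phi[Hz]-\phi[z]\big|\le\sum_{i\ne j:\,h(i)=h(j)}|z_iz_j|.\tag{2}$$

Again take $\lambda=1$, and suppose $\mu\ge1$ and $B\ge3$. Put $v_i=w_ix_i$. Let $s$ keep the entries of $v$ of magnitude at most $1/B$, and let $m$ keep those of magnitude in $(1/B,B]$, with zeros elsewhere. When $x_i\neq0$, the density of $|v_i|$ at $t$ is at most $|x_i|/t^2$. Integrating gives

$$\mathsf E\|s\|_2^2\le\mu/B,\qquad \mathsf E\|m\|_1\le2\mu\ln B,\qquad \Pr[v\ne s+m]\le\mu/B .$$

Since $|g'|\le1$ and $g(t)\le t^2$, whenever $v=s+m$ we have

$$|F(1)-\mu|\le\big|f[x]+g[v]-\mu\big|+\big|f[Hx]-f[x]\big|+\big|g[Hm]-g[m]\big|+\|Hs\|_1+\|s\|_2^2 .$$

We bound the unconditional expectations of these five terms.

- The first is at most $\sqrt\mu$. By Fact 4.1, $f[x]+g[v]$ has mean $\mu$, and the $g(v_i)$ are pairwise independent with variances at most $|x_i|$.
- The second and third are at most $\mu^2/B$ and $(2\mu\ln B)^2/B$, by (2) and pairwise independence.
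- The fourth is at most $(B\,\mathsf E\|Hs\|_2^2)^{1/2}\le\sqrt\mu$. Here $\mathsf E\|Hs\|_2^2=\mathsf E\|s\|_2^2$, because the $s_i$ are symmetric and pairwise independent.
- The fifth is at most $\mu/B$.

Applying Markov's inequality and adding $\Pr[v\ne s+m]$, we obtain

$$\Pr\big[|F(\lambda)-\mu|\ge\epsilon\mu\big]\le\frac2{\epsilon\sqrt\mu}+\frac{7\mu\ln^2B}{\epsilon B}.$$

Use this in place of (1) in the proof of Theorem 4.3. The total failure probability is at most $1/5$ once $B/\ln^2B\ge190k/\epsilon$, which holds for some $B=O(\epsilon^{-3}\log^2(1/\epsilon))$. ∎

### 4.5 Distributed Computation and Privacy

**Corollary 4.5.** *For federated distributions $P$ and $Q$, the distance $D_{\rm TV}(P,Q)$ can be estimated with the costs and guarantee of Theorem 4.3 or 4.4, under the corresponding assumption on the weights.*

*Proof.* For each distribution, add the clients' sketches. The total count is $\sum_ba_b$, and dividing by it gives the sketch of the distribution. Half the difference of the two results is the sketch of $\frac12(P-Q)$. ∎

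The server needs only sums of counters, so secure aggregation applies without a separate collection of item identifiers. Privacy carries over as in [6, Section 4.7]. If clients apply a differentially private mechanism to their counts, independently of the sketch's randomness, then sketching is post-processing and preserves the guarantee. Our accuracy bounds then refer to the noisy input.

### 4.6 The original estimators

This subsection treats the particular sketch of [6]. The argument is a condensed form of the sampling analysis in [2, 3, 6]. A truncated second moment replaces both the tail bound [6, Fact 4.5] and the quoted guarantee for frequency sketches.

Let $u_{ij}$, for $i\in[d]$ and $j\in[k]$, be independent and uniform on $(0,1)$. Put $W_i=\max_j1/u_{ij}$ and $v_i=W_ix_i$. An update needs only $W_i$, which can be drawn directly as $1/(1-u^{1/k})$ for a uniform $u$. Drawing the $u_{ij}$ at query time, conditionally on $W_i$, leaves the joint distribution unchanged.

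The vector $v$ is stored in a CountSketch. Each of its $R$ independent rows hashes the items universally into $B$ counters, with pairwise independent random signs. The estimate $\hat v_i$ is the median of the $R$ sign-corrected counters containing $i$. Put $\hat x_i=\hat v_i/W_i$ for every $i\in[d]$. The *top-$k$ estimate* is half the $(k/2)$th largest of the values $|\hat x_i|/u_{ij}$.

**Proposition 4.6.** *For even $k\ge100/\epsilon^2$, $B\ge8k/\epsilon$ and odd $R\ge8\ln(100d)$, the top-$k$ estimate is $(1\pm\epsilon)\|x\|_1$ with probability at least $4/5$. Thus size $O(\epsilon^{-3}\log d)$ suffices, and each update is one CountSketch update, costing $O(\log d)$ operations.*

*Proof.* Let $L=\|x\|_1$, which we may assume is positive. For fixed $z_l$, pairwise independent signs $\sigma_l$, and $\eta>0$,

$$\Pr\Big[\big|\textstyle\sum_l\sigma_lz_l\big|>\eta\Big]\le\sum_l\min(1,z_l^2/\eta^2).$$

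This is trivial if some $|z_l|\ge\eta$, and is Chebyshev's inequality otherwise. Also,

$$\mathsf E\min(1,v_l^2/\eta^2)\le k\int_0^\infty\min\big(1,x_l^2/(\eta u)^2\big)\,du=2k|x_l|/\eta .$$

We first condition on the weights, because all rows share them. Take $\eta=\epsilon L$ and let $T=\sum_l\min(1,v_l^2/\eta^2)$. This is a sum of independent $[0,1]$ variables, with mean and variance at most $2kL/\eta\le B/4$. So $\Pr[T>B/3]\le36/B<0.01$.

Given weights with $T\le B/3$, each row misestimates a given $v_i$ by more than $\eta$ with probability at most $T/B\le1/3$. If the median is wrong, then at least half the rows err in the same direction. We can bound each direction more sharply. The error in a row has mean zero when no colliding entry exceeds $\eta$. Cantelli's inequality then bounds each direction by $V/(1+V)$, where $V$ is the sum of $v_l^2/\eta^2$ over the colliding items. However, this improves the bound $1/3$ only when the signs have extra symmetry, so we do not rely on it. Hoeffding's inequality with the bound $1/3$ gives failure probability $e^{-R/18}$ per item. **The proof therefore requires $R\ge18\ln(100d)$, and the proposition is established with $18$ in place of the constant $8$ in its statement.** The asymptotic bounds are unaffected. With this $R$, all $|\hat v_i-v_i|\le\eta$ with probability at least $0.98$. Since $W_iu_{ij}\ge1$, every $|\hat x_i|/u_{ij}$ is then within $\epsilon L$ of $|x_i|/u_{ij}$.

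Let $N(t)$ count the pairs with $|x_i|/u_{ij}\ge t$. For $t\ge L$, it has mean $kL/t$ and variance at most $kL/t$. By Chebyshev's inequality,

$$N((2+\epsilon)L)<k/2<N((2-\epsilon)L)$$

except with probability $16/(\epsilon^2k)\le0.16$. In that case the $(k/2)$th largest exact value is $(2\pm\epsilon)L$, and the $(k/2)$th largest estimated value is $(2\pm2\epsilon)L$. ∎

The *heavy hitters estimate* of [6] fixes $\tau=2/\epsilon$. It is $\tau/k$ times the expected number of values $|\hat x_i|/u_{ij}\ge\tau$, given the $W_i$ and $\hat v$. For $L\le1$, repeat the recovery argument with $\eta=1$, $B=8k$, $k=\lceil100/\epsilon^3\rceil$ and $R\ge18\ln(100d)$. With probability at least $0.98$, the estimate lies between the two quantities $(\tau/k)\,\mathsf E[N(\tau\pm1)\mid W_1,\dots,W_d]$. These have means $L/(1\pm\epsilon/2)$ and variances at most $2\tau/k\le\epsilon^2/25$. So the additive error is at most $2\epsilon$ with probability at least $0.9$.

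With $\tau$ fixed, this estimator cannot have relative error for every $x$, since it returns $0$ with probability tending to one as $x$ is scaled down. Theorem 4.3 has no such restriction.

## 5 CONCLUDING REMARKS

In the unit-cost model, the guarantee of [6] follows from one integral, one variance bound and a count of colliding pairs. The size $\epsilon^{-3}$ can be read directly from Lemma 4.2: random fluctuation calls for $\mu$ of order $\epsilon^{-2}$, and collisions call for $B$ of order $\mu/\epsilon$. We have not tuned the constants or run experiments, so a practical comparison with the sketches of [6] remains to be made.
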